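# Posterior Modes Nearly Dominate Every Estimator in Gaussian-Design Regression with Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost by insisting that an estimator be a posterior mode? We show that almost none is lost in linear regression with Gaussian predictors of known covariance, known noise variance $\sigma^2$ and bounded signal-to-noise ratio. Take any estimator that uses a fraction $1-\varepsilon$ of the $n$ observations. There is a prior density, free of the observed design and response, whose global mode has prediction risk at most $1+\varepsilon$ times that of the estimator, plus $C\sigma^2/n$. This holds at every coefficient vector obeying the signal-to-noise bound, and $C$ depends only on that bound and on $\varepsilon$. The number of predictors is arbitrary, and the comparison is sharp to the factor $1+\varepsilon$ at any rate slower than $1/n$. A single prior can also compete with countably many estimators, so its mode adapts to unknown sparsity and tuning with nearly optimal constants. Separable penalties cannot do this. The result is an existence theorem, and no efficient algorithm is claimed.

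*Keywords:* Adaptation; Complete Class; High-dimensional Regression; Non-separable Penalty; Penalized Likelihood; Posterior Mode.

## 1 Introduction

A Bayes rule averages over the posterior, whereas a penalized likelihood estimator reports its highest point. Decision theory justifies averaging, because Bayes rules and their limits form a complete class (Wald, 1950). In this paper we develop a comparable justification for modes.

Consider the linear model
$$Y=X\beta_0+z,\qquad z\sim\mathcal N_n(0,\sigma^2I_n),\tag{1.1}$$
where the rows $x_1,\dots,x_n$ of $X$ are independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $z$. We assume that $\sigma$ and the positive definite matrix $\Sigma$ are known, and that $\beta_0'\Sigma\beta_0\le B^2\sigma^2$ for some $B\ge1$. Accuracy is measured by the prediction loss $\|\Sigma^{1/2}(\widehat\beta-\beta_0)\|^2$. After a linear change of variables we may, and do, take $\Sigma=I_p$ and $\sigma=1$. The parameter space and the risk are then
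$$\mathbb B=\{\beta\in\mathbb R^p:\|\beta\|\le B\},\qquad R(T,\beta_0)=\mathsf E_{\beta_0}\|T-\beta_0\|^2 .$$
The global mode under a prior density $\pi$ is
$$\widehat\beta\in\arg\max_{\beta}\Big\{-\tfrac12\|Y-X\beta\|^2+pen(\beta)\Big\},\qquad pen=\log\pi .\tag{1.2}$$
Throughout, the penalty must be fixed before $X$ and $Y$ are seen.

Ročková and George (2018) proposed that a non-separable penalty can tune itself. In their simulation, the mode under a fully Bayes Spike-and-Slab LASSO prior behaved like the mode under an oracle choice of the mixing weight. They anticipated that a penalty with no tuning parameters could improve on near-minimax rates. Behind this lies a general question: which procedures can be replaced by the mode of one fixed prior, with no loss even in the leading constant?

The existing answers are of three kinds.

- Particular penalties are optimal for sparse vectors. SLOPE attains the sharp minimax constant under isotropic Gaussian designs (Su and Candès, 2016). Sorted penalties attain adaptive rates more generally (Bellec et al., 2018; Feng and Zhang, 2019).
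- A posterior mean solves a penalized least squares problem if the penalty may depend on the realized $X$ (Gribonval, 2011; Gribonval and Machart, 2013).
- Design-free penalties have been compared with Bayes rules for product priors when $p$ is proportional to $n$. Advani and Ganguli (2016) identified the optimal penalty in log-concave settings. Celentano and Montanari (2022) proved that symmetric convex penalties generally fall short, and Tan et al. (2026) treat rotationally invariant designs. In the same regime, Celentano et al. (2023) approximate the posterior mean by a local minimizer of the TAP free energy, and Liu and Yu (2026) study its global optimum for spherical priors.

Our contributions are as follows.

(1) We prove that design-free modes nearly dominate *every* estimator, at *every* $\beta_0\in\mathbb B$, for *all* $n$ and $p$. The comparison is multiplicative. It therefore covers sparse problems with $p\gg n$ and vanishing risk, as well as problems whose risk is of constant order.

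(2) One prior can compete with countably many procedures at once. This gives a general form of self-adaptation and shows that, in our setting, a tuning-free penalty of the kind anticipated by Ročková and George exists.

(3) We show that non-separability is indispensable.

(4) We introduce two tools. The first gives any estimator exponential tails at almost no cost in risk. The second removes the design from a variational Bayes criterion, with an error that does not depend on $p$.

Section 2 states the results. Section 3 replaces the competing estimator by stable Bayes rules, and Section 4 turns these into a penalty. Section 5 is a discussion. The longer proofs are in the Appendix.

## 2 The Reach of Non-separable Penalties

### 2.1 The Global Mode

Let $\mathbb B^+$ be the closed ball of radius $B+1$ about the origin.

**Theorem 2.1.** *For every $B\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(B,\varepsilon)$ with the following property. Let $n,p\ge1$. Let $T_1,T_2,\dots$ be finitely or countably many estimators based on the first $\lfloor(1-\varepsilon)n\rfloor$ observations from (1.1), and let $w_i>0$ satisfy $\sum_iw_i\le1$. Then there is a nonrandom prior density $\pi$, positive and continuous on $\mathbb B^+$ and zero elsewhere, whose global mode (1.2) satisfies*
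$$R(\widehat\beta,\beta_0)\le\inf_i\Big\{(1+\varepsilon)R(T_i,\beta_0)+C\,\frac{1+\log(1/w_i)}{n}\Big\}\qquad\text{for all }\beta_0\in\mathbb B .\tag{2.1}$$
*The bound holds even if ties among modes are broken in the least favorable way.*

Nothing is assumed about the $T_i$. They may be posterior means, cross-validated fits or outputs of iterative algorithms, and they may use the design in any way. The prior depends on $(n,p,B,\varepsilon)$ and on the weighted list of competitors.

### 2.2 Self-Adaptation

Write $n_\varepsilon=\lfloor(1-\varepsilon)n\rfloor$. Let $\mathfrak M_t(\Theta)$ be the minimax risk over $\Theta$ with $t$ observations.

**Corollary 2.1.** *In the setting of Theorem 2.1, fix a probability measure $\Pi_0$ on $\mathbb B$, estimators $T_1,\dots,T_M$ based on $n_\varepsilon$ observations, and sets $\Theta_1,\Theta_2,\dots\subset\mathbb B$. There is one prior whose mode has all of the following properties.*

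*(a) At every $\beta_0\in\mathbb B$, its risk is at most $1+\varepsilon$ times that of the $\Pi_0$-posterior mean based on $n_\varepsilon$ observations, plus $C/n$.*

*(b) At every $\beta_0\in\mathbb B$, its risk is at most $(1+\varepsilon)\min_iR(T_i,\beta_0)+C\log(M+1)/n$.*

*(c) For every $q$, its maximal risk over $\Theta_q$ is at most $(1+\varepsilon)\mathfrak M_{n_\varepsilon}(\Theta_q)+C\log(q+1)/n$.*

*Proof.* Give weight $1/3$ to the posterior mean and $1/(3M)$ to each $T_i$. Give weight $1/[3q(q+1)]$ to an estimator that is minimax over $\Theta_q$ to within $1/n$. □

In (b), the $T_i$ may be Spike-and-Slab LASSO fits over a grid of hyper-parameters. One mode then nearly matches the best fit at each signal.

In (c), $\Theta_q$ may consist of the vectors in $\mathbb B$ that are $q$-sparse in the original coordinates, with no restricted eigenvalue condition on $\Sigma$. For $\Sigma=I_p$, $q/p\to0$ and $q\log p/n\to0$, the minimax risk over all $q$-sparse vectors is $(2+o(1))\,q\log(p/q)/n$ (Su and Candès, 2016; Guo et al., 2024). The remainder in (c) is negligible in comparison.

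### 2.3 The Separable Case

Let $p=n$ and $b=n^{-1/2}(1,\dots,1)'$. Applied to the constant estimators $0$ and $b$, Theorem 2.1 gives a mode with risk $O(1/n)$ at both points. A separable penalty cannot even be consistent at both.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following holds for all large $n=p$. Let $pen(\beta)=\sum_j pen_j(\beta_j)$ with arbitrary $pen_j:\mathbb R\to[-\infty,\infty)$. Every estimator $\widehat\beta$ that attains a finite maximum in (1.2) has $\max\{R(\widehat\beta,0),R(\widehat\beta,b)\}\ge c$.*

*Proof.* Appendix 6.1.

## 3 From an Estimator to Stable Bayes Rules

Projection onto $\mathbb B$ does not increase the loss, so we take all competitors to be $\mathbb B$-valued.

### 3.1 Exponential Tails

An approximation to a log-posterior can inflate regions of exponentially small probability. We therefore need competitors that fail only with exponentially small probability.

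**Lemma 3.1.** *For $h,\tau\in(0,1)$ there are $\kappa(h,\tau)\in(0,1]$ and $C(h,\tau)$, depending also on $B$, with the following property. Given estimators $T_i$ based on the first $t\le(1-h)n$ observations and weights $w_i$ as above, put*
$$\rho(\beta)=\inf_i\big\{(1+\tau)R(T_i,\beta)+C(h,\tau)\,[1+\log(1/w_i)]/n\big\}.$$
*Then some $\mathbb B$-valued estimator $T^\star$ based on $n$ observations satisfies*
$$\mathsf E_\beta\exp\big\{\kappa n\,[\|T^\star-\beta\|^2-\rho(\beta)]\big\}\le1\tag{3.1}$$
*for all $\beta\in\mathbb B$ and $0<\kappa\le\kappa(h,\tau)$.*

*Proof.* Appendix 6.2.

By Jensen's inequality, (3.1) implies $R(T^\star,\beta)\le\rho(\beta)$. Applying the lemma to the first $\lfloor(1-\varepsilon/2)n\rfloor$ observations, with $h=\tau=\varepsilon/4$, merges all the competitors into one. After renaming $\varepsilon$, it thus suffices to prove
$$R(\widehat\beta,\beta_0)\le(1+120\varepsilon)R(\beta_0)+C/n,\qquad R(\beta):=R(T,\beta),\tag{3.2}$$
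for a single estimator $T$ based on $n_\varepsilon$ observations.

From now on, $C$ denotes constants that depend only on $(B,\varepsilon)$. Since the loss is at most $9B^2$, we may assume $n\ge n_0(B,\varepsilon)$. It also suffices to prove (3.2) on a finite $n^{-2}$-net $\Theta$ of $\mathbb B$. Indeed, moving $\beta_0$ by $n^{-2}$ changes the law of the data by at most $n^{-3/2}$ in total variation, and so changes both risks by at most $C/n$.

### 3.2 The Tilted Posterior

Let $\Pi$ be a probability vector on $\Theta$. This working prior will be chosen in Section 4.3. Let $\Pi_t$ be its posterior given the first $t$ observations. We write $\bar{\mathsf E}$ for expectation over $\beta_0\sim\Pi$ and the data, and put $\bar R=\int R\,d\Pi$. A statistic is called *continuous* if it is a continuous function of $\Pi$ for each data set.

For a probability vector $\nu\ll\Pi$, let $m_\nu$ be its mean, $\mathrm{Cov}(\nu)$ its covariance and $V(\nu)=\operatorname{tr}\mathrm{Cov}(\nu)$. Write $\nu(f)=\int f\,d\nu$.

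**Definition 3.1.** *A pair $(\kappa,\rho)$ is attainable if some estimator satisfies (3.1) for all $\beta\in\Theta$. For such a pair, put*
$$\Lambda(u)=\frac1{\kappa n}\log\int e^{\kappa n[\|u-\beta\|^2-\rho(\beta)]}\,d\Pi_n(\beta),\qquad F(\nu)=\frac{\mathrm{KL}(\nu\|\Pi_n)}{\kappa n}+\nu(\rho)-V(\nu).$$
*Let $S$ be the minimizer of the strongly convex function $\Lambda$, and let $\Lambda^\star=\Lambda(S)$. The tilted posterior is*
$$d\nu^\star=e^{\kappa n[\|S-\beta\|^2-\rho(\beta)-\Lambda^\star]}\,d\Pi_n .$$

The next lemma shows that $S$ is accurate, and that every near-minimizer of $F$ has its mean near $S$.

**Lemma 3.2.** *The mean of $\nu^\star$ is $S$, and*
$$F(\nu)=\frac{\mathrm{KL}(\nu\|\nu^\star)}{\kappa n}+\|m_\nu-S\|^2-\Lambda^\star .\tag{3.3}$$
*Moreover, $\bar{\mathsf E}(\Lambda^\star)_+$ and $\bar{\mathsf E}[\|S-\beta_0\|^2-\rho(\beta_0)]_+$ are both at most $1/(\kappa n)$.*

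*Proof.* The first claim is the equation $\nabla\Lambda(S)=0$. For (3.3), insert the density of $\nu^\star$ into $\mathrm{KL}(\nu\|\Pi_n)$ and use $\nu(\|S-\beta\|^2)=V(\nu)+\|m_\nu-S\|^2$. Finally,
$$\bar{\mathsf E}\,e^{\kappa n[\|S-\beta_0\|^2-\rho(\beta_0)]}=\bar{\mathsf E}\,e^{\kappa n\Lambda^\star}\le\bar{\mathsf E}\,e^{\kappa n\Lambda(T^\star)}\le1,$$
and $x_+\le e^x$. □

To connect $F$ with least squares, put
$$\ell_n=\log\int e^{-\|Y-X\beta\|^2/2}\,d\Pi,\qquad A(\nu)=\mathrm{KL}(\nu\|\Pi)+\kappa n[\nu(\rho)-V(\nu)].$$
Bayes' formula gives
$$\begin{aligned}\kappa nF(\nu)-\ell_n&=\tfrac12\nu(\|Y-X\beta\|^2)+A(\nu)\\&=\tfrac12\|Y-Xm_\nu\|^2+A(\nu)+\tfrac12\operatorname{tr}[X\,\mathrm{Cov}(\nu)X'].\end{aligned}\tag{3.4}$$
The function $A$ is free of the data. Only the last term prevents $S$ from being the mode of a design-free penalty.

## 4 Building the Penalty

We remove $X$ from the last term of (3.4) in two ways. The first has small relative error when the posterior is concentrated. The second has small absolute error whatever the spread of the posterior. We work with *costs*, that is, negative penalties. A subscript $j$ refers to the objects of Section 3.2 for a pair $(\kappa_j,\rho_j)$.

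### 4.1 The Fine Scale

Lemma 3.1 with $h=\tau=\varepsilon$ gives an estimator $T^\circ$, not depending on $\Pi$, such that
$$\mathsf E_\beta\exp\big\{\kappa_0n[(1+2\varepsilon)\|T^\circ-\beta\|^2-\rho_0(\beta)]\big\}\le1.\tag{4.1}$$
Here $\kappa_0=\kappa(\varepsilon,\varepsilon)/3$ and $\rho_0=(1+5\varepsilon)R+C/n$. In particular, $(\kappa_0,\rho_0)$ is attainable. Enlarging $C$ and $n_0$, we may assume $1/(\kappa_0n)\le\rho_0\le25B^2$.

For a cost $\varphi$, define the normalized criterion
$$Q_\varphi(\beta)=\frac{\frac12\|Y-X\beta\|^2+\varphi(\beta)+\ell_n}{\kappa_0n}.$$
We use only distributions in $\mathcal Q=\{\nu:\nu\le e^{40B^2n}\,\Pi\}$, and we work on the event
$$\mathcal G_1=\Big\{\|Y\|^2\le4B^2n,\quad\int e^{\|X\beta\|^2/(4B^2)}d\Pi\le e^n\Big\}.$$
The integral has mean at most $2^{n/2}$. Hence $\mathsf P_{\beta_0}(\mathcal G_1^c)\le2e^{-n/8}$ for every $\Pi$ and every $\beta_0\in\mathbb B$. On $\mathcal G_1$, Jensen's inequality gives
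$$-\ell_n\le8B^2n,\qquad\|Xm_\nu\|^2\le164B^4n\quad(\nu\in\mathcal Q).\tag{4.2}$$
Since $d\Pi_t/d\Pi\le e^{-\ell_n}$ and $d\nu_0^\star/d\Pi_n\le e^{29B^2n}$, all the $\Pi_t$ and $\nu_0^\star$ belong to $\mathcal Q$ on $\mathcal G_1$.

The set $\Theta$ is far too large for a restricted isometry property. Such a property does hold for nearby draws from the posterior. Put $V_4(\nu)=\iint\|\beta-\tilde\beta\|^4\,d\nu\,d\nu$.

**Lemma 4.1.** *For $\delta\in(0,1)$ there are $K=K(B,\delta)\ge1$ and a continuous statistic $W\ge0$ with $\bar{\mathsf E}W\le10B^2$ such that, on $\mathcal G_1$ and for all $\nu\in\mathcal Q$,*
$$\big|\operatorname{tr}[X\,\mathrm{Cov}(\nu)X']-nV(\nu)\big|\le\delta\,[nV(\nu)+\mathrm{KL}(\nu\|\Pi_n)]+KnV_4(\nu)+W .$$

*Proof.* Appendix 6.3.

Take $\delta=\kappa_0\varepsilon^3/2$ and the corresponding $K$. Put $v_1=\kappa_0\varepsilon^6/(800K)$.

**Definition 4.1.** *The fine cost is*
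$$f(\beta)=\min\Big\{A_0(\nu)+\frac n2\,[V(\nu)+KV_4(\nu)]:\ \nu\in\mathcal Q,\ m_\nu=\beta\Big\},$$
*where $\min\emptyset=\infty$.*

This cost is lower semicontinuous, because $\mathcal Q$ is compact.

**Proposition 4.1.** *There are continuous statistics $\omega,U\ge0$ with $\bar{\mathsf E}\omega\le6\bar R+C/n$ and $\bar{\mathsf E}U\le C/n$ such that the following hold on $\mathcal G_1$.*

*(a) Every $\beta$ satisfies $\|\beta-S_0\|^2\le2[Q_f(\beta)+U]$.*

*(b) If $\omega\le v_1$, then $\min Q_f\le2\omega+U$, and every minimizer $\beta$ of $Q_f$ satisfies $\|\beta-S_0\|^2\le3\varepsilon^2\omega+4U$.*

*Proof.* Appendix 6.4.

### 4.2 The Coarse Scale

For a diffuse posterior, $\operatorname{tr}[X\,\mathrm{Cov}(\nu)X']$ need not be close to $nV(\nu)$, because the posterior spreads along directions that $X$ measures poorly. We therefore minimize over $\nu$ first and average over the design afterwards. The minimum concentrates sharply when $\nu$ has little variance in any one direction. This idea adapts the multi-replica argument of Subag (2018) and Chen et al. (2023) for spin glasses.

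The Bayes risk may drop abruptly near the sample size $n$, so we prepare a ladder of sample sizes. Put
$$H=\varepsilon^2v_1/4,\qquad\gamma=\varepsilon^2H/36,\qquad\tau=\varepsilon^2\gamma/B^2,\qquad J=\lceil1/\tau\rceil .$$
Starting from $h_1=\varepsilon$, define for $j\ge1$
$$\kappa_j=\min\{\kappa(h_j,\tau),\kappa_{j-1}\},\qquad h_{j+1}=\min\{h_j/2,\ \tau\kappa_j\},\qquad t_j=\lfloor(1-h_j)n\rfloor .$$
For $1\le j\le J$, apply Lemma 3.1 to $T$ and the posterior mean $m_{\Pi_{t_j}}$, with equal weights. It shows that $(\kappa_j,\rho_j)$ is attainable, where
$$\rho_j(\beta)=(1+\tau)\min\{R(\beta),\,R(m_{\Pi_{t_j}},\beta)\}+2C(h_j,\tau)/n .$$
Each $\rho_j$ is continuous in $\Pi$ by bounded convergence. Hence $S_j$, $\Lambda_j^\star$ and $F_j(\Pi_t)$ are continuous statistics.

**Lemma 4.2.** *For every $\Pi$ there are $1\le j\le J$ and $t\le n$ such that*
$$\bar{\mathsf E}\,[F_j(\Pi_t)]_+\le4\tau\bar R+C/n,\qquad\bar{\mathsf E}\,\|\mathrm{Cov}(\Pi_t)\|_{op}^2\le C/n .$$

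*Proof.* Appendix 6.5.

**Proposition 4.2.** *There is $\eta=\eta(B,\varepsilon)>0$ with the following property. For every $\Pi$ there are a nonrandom lower semicontinuous cost $g$, infinite outside $\mathbb B^+$, and an event $\mathcal G_2$ determined by $X$, with $\mathsf P(\mathcal G_2^c)\le Ce^{-n/2}$. Suppose that*

*(i) $\mathcal G_1\cap\mathcal G_2$ occurs,*

*(ii) $\Lambda_j^\star\le\gamma$ for all $1\le j\le J$, and*

*(iii) $F_j(\Pi_t)\le\gamma$ and $\|\mathrm{Cov}(\Pi_t)\|_{op}\le\eta$ for some $1\le j\le J$ and $t\le n$.*

*Then $-3\gamma\le\min Q_g\le\gamma$, and every minimizer $\beta$ of $Q_g$ satisfies $\min_{1\le j\le J}\|\beta-S_j\|^2\le9\gamma$.*

*Proof.* Appendix 6.6.

### 4.3 Mixing the Two Scales

We combine the costs as
$$\varphi=\min\{f,\ g+\kappa_0Hn\}.$$
The surcharge on $g$ ensures that the coarse scale prevails only when its absolute error is small relative to $\omega$.

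*Proof of Theorem 2.1.* **Step 1: locating the minimizers.** Define the continuous statistic
$$\Upsilon=\min_{1\le j\le J,\ t\le n}\Big\{\frac{[F_j(\Pi_t)]_+}{\gamma}+\frac{\|\mathrm{Cov}(\Pi_t)\|_{op}^2}{\eta^2}\Big\}+\frac1\gamma\Big[U+\sum_{j=1}^J(\Lambda_j^\star)_+\Big].$$
Lemmas 3.2 and 4.2 and Proposition 4.1 give $\bar{\mathsf E}\Upsilon\le4\varepsilon^2\bar R/B^2+C/n$. We claim that, on $\mathcal G_1\cap\mathcal G_2$, every minimizer $\widehat\beta$ of $Q_\varphi$ satisfies
$$\min_{0\le j\le J}\|\widehat\beta-S_j\|^2\le3\varepsilon^2\omega+4U+9B^2\Upsilon .\tag{4.3}$$
This is trivial if $\Upsilon>1$. Otherwise $U\le\gamma$ and Proposition 4.2 applies. There are three cases.

- Suppose $\varphi(\widehat\beta)=f(\widehat\beta)$ and $\omega\le v_1$. Then $\widehat\beta$ minimizes $Q_f$, and Proposition 4.1(b) gives (4.3).
- Suppose $\varphi(\widehat\beta)=f(\widehat\beta)$ and $\omega>v_1$. Then $Q_f(\widehat\beta)\le H+\gamma$. Proposition 4.1(a) gives $\|\widehat\beta-S_0\|^2\le2(H+2\gamma)\le4H\le\varepsilon^2\omega$.
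- Otherwise $\widehat\beta$ minimizes $Q_g$, and the left side of (4.3) is at most $9\gamma$. Either $\omega>v_1$, or $H-3\gamma\le\min Q_f\le2\omega+\gamma$. In both cases $\omega\ge H/4$, so $9\gamma\le\varepsilon^2\omega$.

It follows that, on $\mathcal G_1\cap\mathcal G_2$,
$$\|\widehat\beta-\beta_0\|^2\le L_\Pi(\beta_0):=(1+\varepsilon)\max_{0\le j\le J}\|S_j-\beta_0\|^2+\frac2\varepsilon\big(3\varepsilon^2\omega+4U+9B^2\Upsilon\big).$$
Every $\rho_j$ is at most $(1+5\varepsilon)R+C/n$. By Lemma 3.2, for every $\Pi$,
$$\bar{\mathsf E}\,L_\Pi(\beta_0)\le\big[(1+\varepsilon)(1+5\varepsilon)+108\varepsilon\big]\bar R+C/n\le(1+120\varepsilon)\bar R+C/n.\tag{4.4}$$

**Step 2: choosing $\Pi$.** With the constant $C$ of (4.4), define for $\beta\in\Theta$
$$\mathcal C_\beta=\{\Pi:\ \mathsf E_\beta L_\Pi(\beta)\le(1+120\varepsilon)R(\beta)+C/n\}.$$
Since $L_\Pi(\beta)$ is a nonnegative continuous statistic, Fatou's lemma shows that $\mathcal C_\beta$ is closed. By (4.4), every $\Pi$ belongs to $\mathcal C_\beta$ for some $\beta$ in its support. The lemma of Knaster et al. (1929) states that closed subsets of a simplex, indexed by its vertices and having this covering property, have a common point.

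Fix such a point $\Pi$. For this $\Pi$, the event $\mathcal G_1\cap\mathcal G_2$ fails with probability at most $C/n$ under every $\beta_0$. Therefore (3.2) holds for all $\beta_0\in\Theta$, even for the least favorable minimizer of $Q_\varphi$.

**Step 3: obtaining a density.** On $\mathbb B^+$, put
$$\pi(\beta)\propto\exp\Big\{-\min_{b\in\mathbb B^+}\big[\varphi(b)+L_0\|\beta-b\|\big]\Big\}.$$
This density is positive and continuous on $\mathbb B^+$. Choose $L_0$ so large that $\sup_{b\in\mathbb B^+}\|X'(Y-Xb)\|<L_0$ with probability at least $1-1/n$, for every $\beta_0\in\mathbb B$. On that event, convexity gives
$$\tfrac12\|Y-X\beta\|^2+L_0\|\beta-b\|>\tfrac12\|Y-Xb\|^2\qquad\text{for }\beta\ne b .$$
Hence every mode under $\pi$ minimizes $Q_\varphi$. The complementary event adds at most $9B^2/n$ to the risk. □

## 5 Discussion

In the model studied here, reporting a mode is not by itself a source of inefficiency. Apart from the losses displayed in (2.1), one non-separable penalty reproduces the accuracy obtained by averaging, tuning or adapting to the realized design. This supports the self-adaptive penalties of Ročková and George (2018) as a general principle, although our penalty is not the Spike-and-Slab LASSO penalty itself.

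The theorem has definite limits. The prior comes from a fixed point argument, and we give no efficient way to evaluate or maximize its posterior density. The constant $C(B,\varepsilon)$ is very large, so the result is informative only when the competing risk is much larger than $1/n$. We make no claim about the full posterior under $\pi$. The proof uses Gaussian predictors, known $\Sigma$ and $\sigma$, and the bound $B$. We do not know whether these assumptions, or the $\varepsilon n$ additional observations, can be removed.

## 6 Appendix

We use the Donsker–Varadhan inequality $\nu(h)\le\mathrm{KL}(\nu\|\mu)+\log\mu(e^h)$. We also use standard Gaussian and chi-square concentration bounds (Boucheron et al., 2013).

### 6.1 Proof of Theorem 2.2

Use the same $X$ with the responses $Y^0=z$ and $Y^1=Xb-z$. Let $\widehat\beta^0$ and $\widehat\beta^1$ be the two estimates, and write $\Delta=\widehat\beta^1-\widehat\beta^0=b+e$. Let $X_j$ be the $j$th column of $X$.

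Exchanging the $j$th coordinates of the two estimates improves neither criterion. Adding the two inequalities cancels the penalty and gives
$$-(2X'z+X'Xe)_j\,\Delta_j+\|X_j\|^2\Delta_j^2\ge0 .$$
Suppose $\|X\|_{op}\le3\sqrt n$. If $|e_j|\le1/(2\sqrt n)$, then $0<\Delta_j\le2/\sqrt n$, and so $2X_j'z\le18\sqrt n+|(X'Xe)_j|$. Thus each $j$ with $X_j'z>10\sqrt n$ has $|e_j|>1/(2\sqrt n)$ or $|(X'Xe)_j|>2\sqrt n$. There are at most $25n\|e\|^2$ such indices. Taking expectations,
$$25\,\mathsf E\|e\|^2\ge\mathsf P(X_1'z>10\sqrt n)-\mathsf P(\|X\|_{op}>3\sqrt n).$$
The right side tends to $\mathsf P(\mathcal N(0,1)>10)>0$. Finally, $\mathsf E\|e\|^2\le2R(\widehat\beta,0)+2R(\widehat\beta,b)$. □

### 6.2 Proof of Lemma 3.1

We resample a small fraction of the training data, rerun the estimators, and weight the results by their fit to the remaining $k=n-t\ge hn$ observations. The weighting is in the spirit of Catoni (2004). The resampling step uses the reverse hypercontractive inequality of Mossel et al. (2013), as Liu et al. (2020) do for coding converses. We include a proof of the case needed.

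Assume $\sum w_i=1$ and $\tau\le1/8$. We obtain the factor $1+8\tau$, which suffices after replacing $\tau$ by $\tau/8$.

Let $\mathrm{RSS}(c)=\sum_{i>t}(y_i-x_i'c)^2$. For $c,\beta\in\mathbb B$, put $D(c)=\mathrm{RSS}(c)-\mathrm{RSS}(\beta)$ and $d=\|c-\beta\|$. There is $\lambda_0=\lambda_0(B,\tau)\in(0,1)$ such that, for $|x|\le\lambda_0$,
$$\mathsf E_\beta\,e^{xD(c)}=[1-2(x+2x^2)d^2]^{-k/2}\le e^{(x+\tau|x|)kd^2}.\tag{6.1}$$
Put $r=1+16B^2$, $\lambda=\lambda_0/r$, $a=\tau\lambda h/2$ and $s=a/(2-a)$.

Let $P_b$ be the law of one observation under the coefficient vector $b$. Let $\mathcal K_b$ be the kernel that replaces each of the first $t$ observations, independently with probability $a$, by a fresh draw from $P_b$. Given the training data, let $\mu_b$ be the law of $T_I$ evaluated on the resampled data, where $\mathsf P(I=i)=w_i$.

**Changing $b$.** Put $r'=r/(r-1)$. For $b,\beta\in\mathbb B$,
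$$\int(dP_b/dP_\beta)^{r'}dP_\beta=[1-r'(r'-1)\|b-\beta\|^2]^{-1/2}\le1+\|b-\beta\|^2 .$$
The likelihood ratio of the whole resampling step therefore has $r'$th moment at most $(1+a\|b-\beta\|^2)^t$. By Hölder's inequality, every $\psi\ge0$ satisfies
$$\mu_b(\psi)\le e^{an\|b-\beta\|^2}\,\mu_\beta(\psi^r)^{1/r}.\tag{6.2}$$

**Reaching a likely event.** Every event $G$ for the training data satisfies
$$\mathsf E_\beta\,(\mathcal K_\beta1_G)^{-s}\le1/\mathsf P_\beta(G).\tag{6.3}$$
To prove this, let $u>0$ and $v=(1-a)u+a$. We have $v\ge(1-a)u$, $v\ge u^{1-a}$ and $(1-a)(1+s)=1-s$. Hence $v^{2+s}\ge(1-a)u^{2-s}$, which shows that $u\mapsto v^{-s}+u^s$ has a nonpositive second derivative.

For a positive function $\psi$ of one observation with mean one, Jensen's inequality now gives $\mathsf E(\mathcal K_\beta\psi)^{-s}+\mathsf E\psi^s\le2$. The product of these two terms is thus at most one, that is, $\|\mathcal K_\beta\psi\|_{-s}\ge\|\psi\|_s$. This inequality is homogeneous. It extends to $t$ observations by induction, because $\psi\mapsto\|\psi\|_s$ is concave on positive functions. Letting $\psi\downarrow1_G$ gives (6.3).

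**The estimator.** Choose $\widehat b$ measurably to maximize over $\mathbb B$ the continuous function
$$N(b)=\int\exp\{-\lambda\,\mathrm{RSS}(c)-\tau\lambda k\|c-b\|^2\}\,\mu_b(dc).$$
Normalize the measure under this integral at $b=\widehat b$, and let $T^\star$ be its mean.

Fix the true $\beta$. Put $\psi(c)=\exp\{-\lambda D(c)+(1-\tau)\lambda kd^2\}$ and $U_1=\mu_\beta(\psi^r)^{1/r}$. The measure $\mu_\beta$ is independent of the last $k$ observations, so (6.1) gives $\mathsf E_\beta U_1\le1$. Our choice of $a$ ensures $an\|b-\beta\|^2\le\tau\lambda k(\|c-b\|^2+d^2)$. Hence (6.2) gives, simultaneously for all $b\in\mathbb B$,
$$\int e^{-\lambda D(c)-\tau\lambda k\|c-b\|^2+(1-2\tau)\lambda kd^2}\mu_b(dc)\le e^{-an\|b-\beta\|^2}\mu_b(\psi)\le U_1 .$$
Take $b=\widehat b$. Jensen's inequality and $N(\widehat b)\ge N(\beta)$ yield
$$e^{(1-2\tau)\lambda k\|T^\star-\beta\|^2}\le U_1\big/\big[e^{\lambda\mathrm{RSS}(\beta)}N(\beta)\big].\tag{6.4}$$

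Now fix $i$. Put $\varrho=(1+\tau)R(T_i,\beta)$, $E=\{c:\|c-\beta\|^2\le\varrho\}$ and $G=\{T_i\in E\}$. Markov's inequality gives $\mathsf P_\beta(G)\ge\tau/2$. With $U_2=1/\mathcal K_\beta1_G$, we have $\mu_\beta(E)\ge w_i/U_2$ and, by (6.3), $\mathsf E_\beta U_2^s\le2/\tau$. Restricting the integral defining $N(\beta)$ to $E$ and using Jensen's inequality,
$$\frac1{e^{\lambda\mathrm{RSS}(\beta)}N(\beta)}\le\frac{U_2}{w_i}\int e^{\lambda D(c)+\tau\lambda kd^2}\mu_\beta(dc\mid E)=:\frac{U_2}{w_i}\,e^{(1+2\tau)\lambda k\varrho}\,U_3 ,$$
where $\mathsf E_\beta U_3\le1$ by (6.1). Substituting into (6.4) gives
$$(1-2\tau)\lambda k\,\big[\|T^\star-\beta\|^2-(1+8\tau)R(T_i,\beta)\big]\le\log(1/w_i)+\log(U_1U_2U_3).$$
By Hölder's inequality, $\mathsf E_\beta(U_1U_2U_3)^{s/3}\le(2/\tau)^{1/3}$. Absorb this constant into $C(h,\tau)$. Jensen's inequality then gives (3.1) for all $\kappa\le s(1-2\tau)\lambda h/3$, with the $i$th term in place of $\rho$. Taking the infimum over $i$ completes the proof. □

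### 6.3 Proof of Lemma 4.1

For a pair $(\beta,\tilde\beta)$, put $d=\|\beta-\tilde\beta\|$ and $\Gamma=\|X(\beta-\tilde\beta)\|^2-nd^2$. The left side of the lemma is at most $\frac12\iint|\Gamma|\,d\nu\,d\nu$. Let $v=\delta^3/400$.

**Pairs with $d^2>v$.** Put $E(\beta)=\exp\{\|X\beta\|^2/(4B^2)-41B^2n\}$. On $\mathcal G_1$ we have $\nu(E)\le1$ for $\nu\in\mathcal Q$. Since $x\le y+e^{x-y}$, we have $\|X\beta\|^2\le164B^4n+4B^2E(\beta)$. By Markov's inequality,
$$\tfrac12\iint_{d^2>v}|\Gamma|\,d\nu\,d\nu\le330B^4n\,V_4(\nu)/v^2+8B^2 .$$

**Pairs with $d^2\le v$.** Define
$$W_0=\log\iint\exp\big\{\delta^{-1}(|\Gamma|-\delta nd^2)_+1_{d^2\le v}\big\}\,d\Pi_n\,d\Pi_n\ \ge0 .$$
The Donsker–Varadhan inequality gives
$$\tfrac12\iint_{d^2\le v}|\Gamma|\,d\nu\,d\nu\le\delta\,[nV(\nu)+\mathrm{KL}(\nu\|\Pi_n)]+W_0 .$$
We take $K=330B^4/v^2$ and $W=W_0+8B^2$. It remains to show $\bar{\mathsf E}e^{W_0}\le3$.

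Let $p_\beta$ be the density of $Y$ given $X$, and let $p_\Pi=\int p_\beta\,d\Pi$. Put $O_\beta=\{b\in\Theta:\|b-\beta\|^2\le v\}$. Then
$$\bar{\mathsf E}e^{W_0}\le1+\sum_\beta\sum_{\tilde\beta\in O_\beta}\Pi(\beta)\Pi(\tilde\beta)\ \mathsf E_X\Big[1_{|\Gamma|>\delta nd^2}\,e^{|\Gamma|/\delta}\int\frac{p_\beta p_{\tilde\beta}}{p_\Pi}\,dy\Big].$$
For $\beta$ in the support of $\Pi$, Jensen's inequality gives $1/p_\Pi\le\Pi(O_\beta)^{-1}\int p_b^{-1}\,\Pi(db\mid O_\beta)$. Also,
$$\int p_\beta p_{\tilde\beta}/p_b\,dy=\exp\langle X(\beta-b),X(\tilde\beta-b)\rangle .$$
The double sum is therefore at most the maximum, over $\beta$ and $\tilde\beta,b\in O_\beta$, of
$$\mathsf E_X\Big[1_{|\Gamma|>\delta nd^2}\exp\Big\{\frac{\|X(\beta-\tilde\beta)\|^2+nv}{\delta}+\frac{\|X(\beta-b)\|^2}2+\frac{\|X(\tilde\beta-b)\|^2}2\Big\}\Big].$$
Each $\|Xu\|^2$ has the law of $\|u\|^2\chi_n^2$. The indicator has mean at most $2e^{-n\delta^2/8}$, and $\mathsf Ee^{x\chi_n^2}\le e^{2xn}$ for $0\le x\le1/4$. Hölder's inequality with four factors bounds the display by $2\exp\{-n\delta^2/32+11nv/\delta\}\le2$. □

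### 6.4 Proof of Proposition 4.1

Define
$$\Lambda^\circ=\Big[\frac1{\kappa_0n}\log\int e^{\kappa_0n[(1+2\varepsilon)\|T^\circ-\beta\|^2-\rho_0(\beta)]}d\Pi_n\Big]_+,\qquad W_1=\frac{W}{2\kappa_0n}.$$
Put $\omega=\Pi_n(\rho_0)+\Lambda^\circ$ and $U=\Lambda^\circ+W_1$. By (4.1), $\bar{\mathsf E}\Lambda^\circ\le1/(\kappa_0n)$, which gives the stated expectations.

Let $G(\nu)=F_0(\nu)+\Lambda^\circ$. The Donsker–Varadhan inequality gives
$$G(\nu)\ge\|m_\nu-T^\circ\|^2+2\varepsilon\,\nu(\|\beta-T^\circ\|^2)\ge0 .\tag{6.5}$$
Thus $V\le G/(2\varepsilon)$. The definition of $F_0$ gives $\mathrm{KL}(\nu\|\Pi_n)\le n(G+V)$, so $nV+\mathrm{KL}(\nu\|\Pi_n)\le2nG/\varepsilon$.

By (3.4), $Q_f(\beta)+\Lambda^\circ$ is the minimum, over $\nu\in\mathcal Q$ with mean $\beta$, of
$$\widetilde G(\nu)=G(\nu)+\frac{nV(\nu)-\operatorname{tr}[X\,\mathrm{Cov}(\nu)X']+KnV_4(\nu)}{2\kappa_0n}.$$
Lemma 4.1 with $\delta=\kappa_0\varepsilon^3/2$ yields
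$$(1-\varepsilon^2/2)\,G-W_1\le\widetilde G\le(1+\varepsilon^2/2)\,G+KV_4/\kappa_0+W_1.\tag{6.6}$$
By (3.3) and (6.5),
$$\|m_\nu-S_0\|^2\le G(\nu)-G(\nu_0^\star)\le G(\nu).\tag{6.7}$$
Part (a) follows from (6.6) and (6.7).

For (b), we first bound $V_4(\nu_0^\star)$. We have
$$\|S_0-T^\circ\|^2\le G(\nu_0^\star)=\Lambda^\circ-\Lambda_0^\star\le G(\Pi_n)\le\omega .$$
Hence $\|S_0-\beta\|^2\le(1+\varepsilon)\|T^\circ-\beta\|^2+2\omega/\varepsilon$. Inserting this into the density of $\nu_0^\star$ gives
$$\int e^{\kappa_0n\varepsilon\|\beta-T^\circ\|^2}d\nu_0^\star\le e^{\kappa_0n(2\omega/\varepsilon+\Lambda^\circ-\Lambda_0^\star)}\le e^{3\kappa_0n\omega/\varepsilon}.$$
Since $\omega\ge1/(\kappa_0n)$, the $\nu_0^\star$-probability that $\|\beta-T^\circ\|^2>3\omega/\varepsilon^2+x\omega/\varepsilon$ is at most $e^{-x}$. Consequently,
$$V_4(\nu_0^\star)\le16\,\nu_0^\star(\|\beta-T^\circ\|^4)\le400\,\omega^2/\varepsilon^4 .$$

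If $\omega\le v_1$, then (6.6) gives $\widetilde G(\nu_0^\star)\le G(\nu_0^\star)+\varepsilon^2\omega+W_1\le2\omega+W_1$. As $\nu_0^\star\in\mathcal Q$, this bounds $\min Q_f$. A minimizer $\nu$ of $\widetilde G$ over $\mathcal Q$ then satisfies
$$(1-\varepsilon^2/2)\,[G(\nu)-G(\nu_0^\star)]\le\tfrac32\varepsilon^2\omega+2W_1 .$$
Combining this with (6.7) proves (b). □

### 6.5 Proof of Lemma 4.2

The Bayes risk $e_t=\bar{\mathsf E}V(\Pi_t)$ is nonincreasing in $t$, and $e_{t_1}\le\bar R$. Hence some $1\le j\le J$ has $e_{t_j}-e_{t_{j+2}}\le2\bar R/J\le2\tau\bar R$.

We next use a one-observation decrement, as in Reeves and Pfister (2019). Given the first $t$ observations, let $u$ be a top unit eigenvector of $\mathrm{Cov}(\Pi_t)$. Given also $\beta_0$, the statistic $y_{t+1}x_{t+1}'u$ has mean $u'\beta_0$ and second moment
$$1+\|\beta_0\|^2+2(u'\beta_0)^2\le4B^2 .$$
Linear prediction of $u'\beta_0$ from this statistic shows that
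$$e_t-e_{t+1}\ge\bar{\mathsf E}\|\mathrm{Cov}(\Pi_t)\|_{op}^2/(4B^2).$$
Since $t_{j+2}-t_{j+1}\ge h_{j+1}n/2-1$, some $t\in[t_{j+1},t_{j+2})$ satisfies the second bound of the lemma.

For this $t$, let $\mathrm{lik}$ be the likelihood of the last $n-t$ observations. Then
$$\mathrm{KL}(\Pi_t\|\Pi_n)=\int\log\frac{\mathrm{lik}(\beta_0)}{\mathrm{lik}(\beta)}\,d\Pi_t+\log\int\frac{\mathrm{lik}(\beta)}{\mathrm{lik}(\beta_0)}\,d\Pi_t .$$
The first term has mean $(n-t)e_t\le(\tau\kappa_jn+1)\bar R$. The second has nonpositive mean by Jensen's inequality. Therefore
$$\bar{\mathsf E}F_j(\Pi_t)\le\tau\bar R+(1+\tau)e_{t_j}-e_t+C/n\le4\tau\bar R+C/n .$$
Finally, (3.3) gives $(F_j)_+\le F_j+(\Lambda_j^\star)_+$, and Lemma 3.2 applies. □

### 6.6 Proof of Proposition 4.2

Put $\zeta=\kappa_J\gamma/(70B)$, $C_1=15B^2$ and $\xi=\zeta^2/[4+2\log(3C_1/\zeta)]$.

**Step 1: a small set of centers.** Let $\mathcal M=\{m_\nu:\nu\in\mathcal Q\}$, and let $\mathsf g\sim\mathcal N_p(0,I_p)$. For every $\lambda>0$, the Donsker–Varadhan and Jensen inequalities give
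$$w:=\mathsf E\sup_{m\in\mathcal M}\langle\mathsf g,m\rangle\le40B^2n/\lambda+\lambda B^2/2 .$$
Hence $w\le9B^2\sqrt n$.

The majorizing measure theorem (Talagrand, 2014) provides an absolute constant $L$ and sets $\mathcal N_l\subset\mathcal M$ with $|\mathcal N_l|\le2^{2^l}$ such that
$$\sup_{m\in\mathcal M}\sum_{l\ge0}2^{l/2}\operatorname{dist}(m,\mathcal N_l)\le Lw .$$
Choose an integer $N=N(B,\varepsilon)$ with $(9LB^2/N)^2\le\xi/2$. Let $l$ range over the first $N$ integers with $2^l\ge n$, and put $\eta_l=\xi n2^{-l}\in[\xi2^{-N},\xi]$. Every $m\in\mathcal M$ then has $\operatorname{dist}(m,\mathcal N_l)^2\le\eta_l/2$ for at least one such $l$. We set $\eta=\xi2^{-N-1}$.

A *label* is a triple $\alpha=(j,l,c)$, with $1\le j\le J$ and $c\in\mathcal N_l$, for which
$$\mathcal Q_\alpha=\Big\{\nu\in\mathcal Q:\ \int(\beta-c)(\beta-c)'\,d\nu\preceq\eta_lI_p\Big\}$$
is nonempty. For each $j$, every $\nu\in\mathcal Q$ with $\|\mathrm{Cov}(\nu)\|_{op}\le\eta$ lies in some $\mathcal Q_{(j,l,c)}$. Also, $\|m_\nu-c\|^2\le\xi$ for $\nu\in\mathcal Q_\alpha$.

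**Step 2: averaging out the design.** For $r\in\mathbb R^n$, define
$$\Phi_\alpha(X,r)=\min_{\nu\in\mathcal Q_\alpha}\Big\{\tfrac12\nu\big(\|r-X(\beta-c)\|^2\big)+A_j(\nu)-\kappa_j\gamma n+2B^2n\Big\}.$$
By (3.4),
$$\Phi_\alpha(X,Y-Xc)=\kappa_jn\min_{\nu\in\mathcal Q_\alpha}[F_j(\nu)-\gamma]-\ell_n+2B^2n.\tag{6.8}$$
The last three terms in the definition of $\Phi_\alpha$ have a nonnegative sum. For $\nu\in\mathcal Q_\alpha$ and any $n\times p$ matrix $M$, we have $\nu(\|M(\beta-c)\|^2)\le\eta_l\|M\|_F^2$. It follows that $\sqrt{2\Phi_\alpha}$ is $\sqrt{\eta_l}$-Lipschitz in $X$ for the Frobenius norm, and $1$-Lipschitz in $r$.

For $d\in\mathbb R$, put $\phi_\alpha(d)=\mathsf E\,\Phi_\alpha(X,(d,0,\dots,0)')$. By rotational invariance, $\mathsf E\Phi_\alpha(X,r)=\phi_\alpha(\|r\|)$. By the Gaussian Poincaré inequality, $\mathsf E\sqrt{2\Phi_\alpha(X,r)}$ is within $1$ of $\sqrt{2\phi_\alpha(\|r\|)}$.

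For fixed $(\alpha,r)$, Gaussian concentration shows that $\sqrt{2\Phi_\alpha}$ deviates from its mean by more than $\zeta\sqrt n$ with probability at most $2\exp\{-\zeta^22^l/(2\xi)\}$. Take a union bound over the labels and over a $\zeta\sqrt n$-net of $\{\|r\|\le C_1\sqrt n\}$, of size at most $(3C_1/\zeta)^n$. By the choice of $\xi$, with probability at least $1-2JNe^{-n}$,
$$\Big|\sqrt{2\Phi_\alpha(X,r)}-\sqrt{2\phi_\alpha(\|r\|)}\Big|\le4\zeta\sqrt n\qquad\text{for all }\alpha\text{ and }\|r\|\le C_1\sqrt n.\tag{6.9}$$

Let $\mathcal G_2$ be the event that (6.9) holds, that $\|X\|_{op}\le\sqrt p+2\sqrt n$ and that, if $p\ge n$, the matrix $X$ has rank $n$ and $n$th singular value at least $\sqrt p-2\sqrt n$. The singular value conditions fail with probability at most $2e^{-n/2}$ (Davidson and Szarek, 2001). On $\mathcal G_1$, (4.2) shows that (6.9) covers every residual $r=Y-Xc$.

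**Step 3: the shape of $\phi_\alpha$.** The function $\phi_\alpha(d)-d^2/2$ is the expectation of a minimum of affine functions of $d$, with slopes $-x_1'(m_\nu-c)$. It is therefore concave and $\sqrt{p\xi}$-Lipschitz. It is also even.

We further claim that
$$\phi_\alpha(\vartheta d)\le\phi_\alpha(d)+2B^2\qquad(0\le\vartheta\le1).\tag{6.10}$$
To see this, take a minimizing $\nu$ for $X$ and $d$. Replace $d$ by $\vartheta d$ and $x_1$ by $\vartheta x_1+\sqrt{1-\vartheta^2}\,\tilde x$, where $\tilde x$ is an independent copy of $x_1$. The law of $X$ is unchanged. Averaged over $\tilde x$, the first squared residual becomes
$$\vartheta^2[d-x_1'(\beta-c)]^2+(1-\vartheta^2)\|\beta-c\|^2 .$$
This exceeds its former value by at most $4B^2$, which proves (6.10).

Now define the lower semicontinuous function
$$\chi_\alpha(s)=\sup_{d\in\mathbb R}\{\phi_\alpha(d)-(d-s)^2/2\}\in[0,\infty].$$
For all $d,s\ge0$, (6.10) gives
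$$(d-s)_+^2+2\chi_\alpha(s)\ge2\phi_\alpha(\max\{d,s\})\ge2\phi_\alpha(d)-4B^2.\tag{6.11}$$
Conversely, for each $d\ge0$ the even concave function above has a supergradient $-s$ at $d$ with $s\in[0,\sqrt{p\xi}]$. For this $s$,
$$(d-s)^2+2\chi_\alpha(s)=2\phi_\alpha(d).\tag{6.12}$$

**Step 4: the cost.** Define
$$g(\beta)=\min\big\{\chi_\alpha(\sqrt p\,\|\beta-c\|):\ \alpha=(j,l,c),\ \|\beta-c\|^2\le\xi\big\}-2B^2n .$$
It is nonrandom, lower semicontinuous and infinite outside $\mathbb B^+$. Write $O(\beta)=\frac12\|Y-X\beta\|^2+g(\beta)+2B^2n$, and work on $\mathcal G_1\cap\mathcal G_2$. For a label $\alpha$, put $r=Y-Xc$ and $d=\|r\|$.

First, suppose that $\alpha$ attains the minimum defining $g(\beta)$. With $s=\sqrt p\,\|\beta-c\|$, we have $\|Y-X\beta\|\ge(d-s)_+-2\sqrt{\xi n}$. Since $\sqrt\xi\le\zeta$ and $B\le\zeta\sqrt n$ for $n\ge n_0$, (6.9) and (6.11) give
$$\sqrt{2\Phi_\alpha(X,r)}\le\sqrt{2O(\beta)}+8\zeta\sqrt n.\tag{6.13}$$

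Second, take any label $\alpha$ and the value $s$ from (6.12). There is a vector $u$ with $\|u\|=s/\sqrt p$ and
$$\|r-Xu\|\le|d-s|+4\sqrt{\xi n}.$$
Indeed, if $p\ge n$, choose $u$ in the row space of $X$ with $Xu$ pointing along $r$. Then $\|Xu\|$ is within $2\sqrt{\xi n}$ of $s$. If $p<n$, any $u$ of this length will do, because $s\le\sqrt{\xi n}$ and $\|Xu\|\le3\sqrt{\xi n}$. Taking $\beta=c+u$ and using (6.9) and (6.12),
$$\sqrt{2\min O}\le\sqrt{2\Phi_\alpha(X,r)}+8\zeta\sqrt n.\tag{6.14}$$

**Step 5: conclusion.** If $\sqrt{2x}\le\sqrt{2y}+8\zeta\sqrt n$ and $y\le11B^2n$, then $x\le y+70B\zeta n=y+\kappa_J\gamma n$.

By (iii) and Step 1, some label $\alpha=(j,l,c)$ has $\Pi_t\in\mathcal Q_\alpha$ and $F_j(\Pi_t)\le\gamma$. For this label, (6.8) and (4.2) give $\Phi_\alpha\le2B^2n-\ell_n\le10B^2n$. Now (6.14) yields
$$\min O\le11B^2n,\qquad\kappa_0\min Q_g\le\kappa_J\gamma .$$
In particular, $\min Q_g\le\gamma$.

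Let $\beta$ minimize $Q_g$, and let $(j,l,c)$ now be a label attaining $g(\beta)$. By (6.8) and (6.13), some $\nu\in\mathcal Q_{(j,l,c)}$ satisfies
$$\kappa_j[F_j(\nu)-\gamma]\le\kappa_0Q_g(\beta)+\kappa_J\gamma\le2\kappa_J\gamma .$$
By (3.3) and (ii), $F_j(\nu)\ge\|m_\nu-S_j\|^2-\gamma$. Since $\kappa_J\le\kappa_j\le\kappa_0$, we conclude that $Q_g(\beta)\ge-3\gamma$ and $\|m_\nu-S_j\|^2\le4\gamma$. Finally, $\|\beta-m_\nu\|\le2\sqrt\xi\le\sqrt\gamma$, so $\|\beta-S_j\|^2\le9\gamma$. □

## References

Advani, M. and Ganguli, S. (2016), "An equivalence between high dimensional Bayes optimal inference and M-estimation," *Advances in Neural Information Processing Systems*, 29.

Bellec, P., Lecué, G., and Tsybakov, A. (2018), "Slope meets Lasso: Improved oracle bounds and optimality," *The Annals of Statistics*, 46, 3603–3642.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

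Catoni, O. (2004), *Statistical Learning Theory and Stochastic Optimization*, Springer.

Celentano, M., Fan, Z., Lin, L., and Mei, S. (2023), "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv preprint.

Celentano, M. and Montanari, A. (2022), "Fundamental barriers to high-dimensional regression with convex penalties," *The Annals of Statistics*, 50, 170–196.

Chen, W.-K., Panchenko, D., and Subag, E. (2023), "Generalized TAP free energy," *Communications on Pure and Applied Mathematics*, 76, 1329–1415.

Davidson, K. and Szarek, S. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland.

Feng, L. and Zhang, C.-H. (2019), "Sorted concave penalized regression," *The Annals of Statistics*, 47, 3069–3098.

Gribonval, R. (2011), "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Transactions on Signal Processing*, 59, 2405–2410.

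Gribonval, R. and Machart, P. (2013), "Reconciling 'priors' and 'priors' without prejudice?" *Advances in Neural Information Processing Systems*, 26.

Guo, Y., Ghosh, S., Weng, H., and Maleki, A. (2024), "A note on the minimax risk of sparse linear regression," arXiv preprint.

Knaster, B., Kuratowski, C., and Mazurkiewicz, S. (1929), "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fundamenta Mathematicae*, 14, 132–137.

Liu, J., van Handel, R., and Verdú, S. (2020), "Second-order converses via reverse hypercontractivity," *Mathematical Statistics and Learning*, 2, 103–163.

Liu, J. and Yu, Z. (2026), "TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models," arXiv:2609.20577.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013), "On reverse hypercontractivity," *Geometric and Functional Analysis*, 23, 1062–1097.

Reeves, G. and Pfister, H. (2019), "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Transactions on Information Theory*, 65, 2252–2283.

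Ročková, V. and George, E. I. (2018), "The Spike-and-Slab LASSO," *Journal of the American Statistical Association*, 113, 431–444.

Su, W. and Candès, E. (2016), "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *The Annals of Statistics*, 44, 1038–1068.

Subag, E. (2018), "Free energy landscapes in spherical spin glasses," arXiv preprint.

Talagrand, M. (2014), *Upper and Lower Bounds for Stochastic Processes*, Springer.

Tan, B., Yang, A., and Rush, C. (2026), "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

Wald, A. (1950), *Statistical Decision Functions*, Wiley.
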